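# Riemannian Pursuit Recovers Matrices with Spread Singular Values from Nearly the Minimal Number of Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

An $m\times n$ matrix of rank $r$ has $d_r=r(m+n-r)$ degrees of freedom. Known guarantees for fixed-rank least squares need a multiple of $d_r$ measurements, and the multiple often grows with the condition number. We show that spreading the singular values removes this multiple when the rank is raised gradually, as in Riemannian Pursuit (RP). We assume independent Gaussian measurements of a fixed matrix, and that each subproblem is solved by continuous descent to a local minimizer. If the singular values decay at a fixed geometric rate, then with high probability RP finds the matrix and its rank from $d_r+O(m+n)$ noiseless measurements. This is a case of a bound that holds for every spectrum and never exceeds $O(r(m+n))$. A Gauss–Newton variant converges linearly, at polynomial cost per step, from the same number of measurements. Both methods are stable under sufficiently small independent noise. For the operator-norm stability that RP attains, every estimator needs an excess of order $m+n$. The proofs rest on a pivoted isometry property, which holds at sample sizes where the restricted isometry property fails.

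## 1. Introduction

Low-rank matrix recovery (MR) arises in collaborative filtering, signal processing and scientific computing. In these applications measurements are scarce, the rank is unknown, and the singular values often span many orders of magnitude. We study the following model.

**Definition 1.** *Let $\widehat X\in\mathbb R^{m\times n}$ be a fixed matrix of rank $r$, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Let $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^l$, where the $A_i$ have independent $\mathcal N(0,1)$ entries. Gaussian MR is the task of recovering $\widehat X$ from $\mathcal A$ and $b=\mathcal A(\widehat X)+e$, where the noise $e$ is independent of $\mathcal A$. We write*
$$f(X)=\tfrac12\|\mathcal A(X)-b\|_2^2,\qquad \theta=\|e\|_2/\sqrt l,$$
$$N=m+n,\qquad d_j=j(N-j),\qquad s_j=l-d_j .$$

Fewer than $d_r$ measurements cannot identify a generic matrix of rank $r$. For square matrices with $r/n$ small, nuclear-norm minimization needs about $3d_r$, whatever the spectrum (Donoho et al., 2013; Amelunxen et al., 2014). Recent guarantees for gradient methods with spectral initialization need $O(\kappa^2rN)$, where $\kappa=\sigma_1/\sigma_r$ (Stöger & Zhu, 2025; Li & Huang, 2026).

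Tan et al. (2014) proposed Riemannian Pursuit, which minimizes $f$ over matrices of gradually increasing rank. In their completion experiments it handled ill-conditioned matrices and found their rank at low oversampling, where a nuclear-norm solver did not. Their analysis assumes the restricted isometry property (RIP) of order at least $3r$ to reach rank $r$, and it gives a linear decrease of $f$.

No argument from that assumption can work near $d_r$. Suppose $3r\le\min(m,n)$ and $l<3r\max(m,n)$. By counting dimensions, every $\mathcal A$ then annihilates a nonzero matrix of rank at most $3r$.

We show that RP works there nonetheless. Singular directions that have already been found cost only their degrees of freedom. A constant factor is paid only for the directions at the scale being searched. To count those, define the *width* of the spectrum at index $j$ by
$$w_j=\sum_{i=1}^r\min\Big(\frac{\sigma_i}{\sigma_j},\frac{\sigma_j}{\sigma_i}\Big)\in[1,r].$$
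Our contributions are the following.

1) In noiseless Gaussian MR, RP with unit rank increments recovers $\widehat X$ at stage exactly $r$ from $\max_j\{d_j+O(w_jN)\}$ measurements, provided each stage descends continuously to a local minimizer. For a fixed geometric decay this is $d_r+O(N)$. The same is true of some spectra with condition number polynomial in $r$.

2) We give an explicit variant that needs no more measurements. Each step uses one linear least-squares solve and one SVD, and halves an error bound until the noise floor is reached. The rank is not an input.

3) We prove a lower bound for all estimators. For $l\le2d_r$ it matches our noise bounds in Frobenius norm up to a constant. It also shows that an error of $O(\theta)$ in operator norm requires an excess of order $N$.

## 2. Notations and Preliminaries

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The singular values of $M$ are $\sigma_i(M)$, extended by zeros. We fix an SVD of $\widehat X$ and let $\widehat X_k$ be the sum of its first $\min(k,r)$ terms. The set of matrices of rank at most $k$ is $\mathcal M_{\le k}$. The letters $c$, $C$ and $C_0$ denote positive absolute constants.

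For an integer $\nu\ge1$, put
$$|M|_\nu=\Big(\sum_{i\le\nu}\sigma_i(M)^2\Big)^{1/2}=\max\{\langle M,Z\rangle: Z\in\mathcal M_{\le\nu},\ \|Z\|_F=1\}.$$
The dual norm $|M|_\nu^*$ is the least value of $\sum_a\|M_a\|_F$ over decompositions $M=\sum_aM_a$ with $M_a\in\mathcal M_{\le\nu}$. It is the spectral form of the $k$-support norm (Argyriou et al., 2012).

We use the following standard facts.

- Multiplication on either side by a matrix of operator norm at most one increases neither norm.
- $\sqrt\nu\,\sigma_\nu(M)\le|M|_\nu\le|M|_\nu^*$ and $\|M\|_F^2\le\lceil\operatorname{rank}(M)/\nu\rceil\,|M|_\nu^2$.
- $\|MV\|_F\le|M|_\nu$ if $V$ has at most $\nu$ columns and they are orthonormal.
- A truncated SVD is a best low-rank approximation in $|\cdot|_\nu$ (Mirsky).
- $\sigma_{i+p-1}(M+M')\le\sigma_i(M)+\sigma_p(M')$ (Weyl).

### 2.1. Geometry of Fixed-Rank Matrices

Let $X=U\Sigma V^{\mathsf T}$ be a compact SVD of rank $k$, with singular vectors $u_i,v_i$. Put $P=UU^{\mathsf T}$ and $Q=VV^{\mathsf T}$. The tangent space $T_X$ has dimension $d_k$. Its orthogonal projector $\Pi_X$ is given by
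$$\Pi_X^\perp M=M-\Pi_XM=(I-P)M(I-Q).$$
At $X=0$ the tangent space is $\{0\}$. For $X=\widehat X_j$ we write $T_j$ and $\Pi_j$.

For $D\in T_X$ and small $t$, the matrix
$$X(t)=(U\Sigma+tDV)(\Sigma+tU^{\mathsf T}DV)^{-1}(\Sigma V^{\mathsf T}+tU^{\mathsf T}D)$$
has rank $k$. With $y_i=(I-P)Dv_i$ and $z_i=(I-Q)D^{\mathsf T}u_i$, it satisfies
$$X(t)=X+tD+t^2\sum_{i\le k}\frac{y_iz_i^{\mathsf T}}{\sigma_i(X)}+O(t^3).\tag{1}$$
See Vandereycken (2013) for background.

### 2.2. Pivoted Isometry Condition

The RIP says that a multiple of $\mathcal A^*\mathcal A$ acts almost as the identity on inputs of low rank. We ask instead for this behavior when the *normal part of the input* and the *tangent part of the output* have low rank. Throughout, $\delta=10^{-7}$.

**Definition 2.** *Let $0\le j\le r$ and $\mathcal H=\mathcal A^*\mathcal A/s_j$. The pair $(\mathcal A,e)$ has the pivoted isometry property $\mathrm{PIP}(j,\nu,\eta)$ if two conditions hold. First, for all matrices $E$,*
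$$|\mathcal HE-E|_\nu\le\delta\,\big|\Pi_j\mathcal HE+\Pi_j^\perp E\big|_\nu^* .\tag{2}$$
*Second, write $e=\mathcal A(E_0)+e_0$ with $E_0\in T_j$ and $e_0\perp\mathcal A(T_j)$, and put $Z_0=E_0+\mathcal A^*(e_0)/s_j$. Then*
$$|Z_0|_\nu\le\eta,\qquad \|e_0\|_2\le\eta\sqrt{s_j}.\tag{3}$$

For $j=0$, condition (2) is a form of the RIP. For $j>0$, the normalization is the number $s_j$ of measurements left after fitting $T_j$. Only this number has to be large.

**Proposition 1.** *There is a constant $C_0\ge10/\delta$ such that, in Gaussian MR, if $s_j\ge C_0\nu N$ then $\mathrm{PIP}(j,\nu,2\theta)$ holds with probability at least $1-e^{-3N}$.*

All proofs are in the appendices.

## 3. Riemannian Pursuit with Few Measurements

Algorithm 1 is the method of Tan et al. (2014), with the inner solver left open.

> **Algorithm 1. RP with rank increment $\rho\ge1$.**
> Set $X^0=0$. For $t=1,2,\dots$:
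> 1. Compute a best rank-$\rho$ approximation of $\Pi^\perp_{X^{t-1}}\mathcal A^*(b-\mathcal A(X^{t-1}))$. Add to $X^{t-1}$ a multiple of it that does not increase $f$.
> 2. From this point, descend $f$ on $\mathcal M_{\le t\rho}$ to obtain $X^t$.

**Definition 3.** *Let $S_t$ be the connected component of $X^{t-1}$ in $\{X\in\mathcal M_{\le t\rho}:f(X)\le f(X^{t-1})\}$. A run is admissible if each $X^t$ lies in $S_t$ and is a local minimizer of $f$ on $\mathcal M_{\le t\rho}$.*

Step 1 stays in $S_t$ because $f$ is convex. A run is therefore admissible whenever Step 2 reaches a local minimizer along a continuous path on which $f$ does not increase. Any such minimizer is allowed.

**Main Theoretical Results.** The sampling condition is
$$l\ \ge\ \max_{1\le j\le r}\big\{\,d_j+C\,(w_j+\rho)\,N\,\big\}.\tag{4}$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. In Gaussian MR, assume (4) and $\sigma_r\ge C\theta\sqrt{N/s_r}$. With probability at least $1-e^{-N}$, the following hold for every admissible run and all $1\le t\le\lceil r/\rho\rceil$.*

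*(a) The set $S_t$ is compact, and an admissible choice of $X^t$ exists.*

*(b) With $k=\min(t\rho,r)$,*
$$\|X^t-\widehat X\|\le14\big(\|\widehat X-\widehat X_k\|_F+\theta\big),\qquad
\|X^t-\widehat X\|_F\le C\sqrt{\frac{l}{l-d_k}}\,\big(\|\widehat X-\widehat X_k\|_F+\theta\big).$$

*(c) If $e=0$, then $f(X^t)>0$ for $t<\lceil r/\rho\rceil$, and $X^{\lceil r/\rho\rceil}=\widehat X$.*

Without noise, stopping at the first zero residual thus returns $\widehat X$, and hence its rank.

The proof has three steps.

1. Inequality (2) passes from $T_j$ to any tangent space whose principal angles with $T_j$ have sum $O(\nu)$. It may therefore be used at iterates, although they depend on $\mathcal A$.
2. An error at the scale of $\sigma_j$ turns the $i$-th singular direction by roughly $\sigma_j/\sigma_i$. The angles then sum to $O(w_j)$, however large $j$ is.
3. In this region the residual controls the error, so descent cannot leave it. Every local minimizer inside it is a near-best approximation of $\widehat X$ in $|\cdot|_\nu$.

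### 3.1. An Explicit Pursuit

Theorem 1 concerns the landscape of $f$ and does not count inner iterations. Algorithm 2 replaces the inner solver with one Gauss–Newton step, and selects the rank with a decreasing threshold.

> **Algorithm 2. Gauss–Newton pursuit.**
> Set $X^0=0$ and $\lambda_t=2^{-t}\lambda_0$. For $t=0,1,\dots$:
> 1. Let $X'$ minimize $f$ on the linear space $T_{X^t}$.
> 2. Set $Y=X'+\mathcal A^*(b-\mathcal A(X'))/(l-\dim T_{X^t})$.
> 3. Obtain $X^{t+1}$ from $Y$ by keeping the singular values larger than $\lambda_{t+1}$.

Near the degrees-of-freedom limit, the step in the normal direction is much longer than the customary $1/l$.

**Theorem 2.** *In Gaussian MR, assume (4) with $\rho=1$. With probability at least $1-e^{-N}$, for every $\lambda_0\ge\sigma_1$ and every $t$ with $\lambda_t\ge C\theta\sqrt{N/s_r}$, the iterate $X^t$ of Algorithm 2 is well defined and*
$$\|X^t-\widehat X\|_F\le4\sqrt{l/N}\;2^{-t}\lambda_0 .$$

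If $e=0$, the choice $\lambda_0=2\|b\|_2/\sqrt l$ lies between $\|\widehat X\|_F$ and $4\|\widehat X\|_F$ with probability at least $1-2e^{-cl}$. Relative error $\varepsilon$ then takes $O(\log(l/\varepsilon))$ steps, independently of $\kappa$.

### 3.2. Optimality

**Theorem 3.** *Consider Gaussian MR with $l\ge d_r$ and noise $e\sim\mathcal N(0,\vartheta^2I)$, where $\vartheta>0$. Fix a rank-$r$ matrix $X_\circ$, an integer $1\le\nu\le r$, and $\alpha>0$. For all sufficiently large $a$ and every estimator $\widetilde X(\mathcal A,b)$, there is a rank-$r$ matrix $\widehat X$ with $\|\widehat X/a-X_\circ\|\le\alpha$ such that*
$$\Pr\Big(|\widetilde X-\widehat X|_\nu\ge c\,\vartheta\sqrt{\frac{\nu N}{l-d_r+1}}\Big)\ge\frac12 .$$

The lower bound thus applies near every spectral profile and at arbitrarily high signal level. Taking $\nu=r$ shows that the final Frobenius bound of Theorem 1 is optimal up to a constant when $l\le2d_r$. Taking $\nu=1$ shows that its operator-norm bound cannot be reached with $l=d_r+o(N)$. We do not claim that the excess is necessary without noise.

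## 4. Related Studies

Under the RIP, fixed-rank least squares has no spurious local minima (Bhojanapalli et al., 2016). Sharp thresholds for results of this kind were studied by Zhang (2022) and by McRae & Zhang (2026). For Gaussian operators these arguments need a constant multiple of $rN$ measurements.

In matrix completion, stagewise methods were introduced to reduce the dependence on $\kappa$ (Hardt & Wootters, 2014; Jain & Netrapalli, 2015). Cai et al. (2026) came within a logarithmic factor of the optimal order, and Hariri (2026) reached it with no dependence on $\kappa$. In these bounds a spread spectrum is at best harmless. In (4) it lowers the leading constant to one. Our geometrically decreasing threshold follows this line of work.

Recovery of ill-conditioned matrices at low oversampling has been observed for second-order methods (Bauch et al., 2021; Kümmerle & Mayrink Verdun, 2021). The convergence theorem in the latter paper is local. Romanov & Gavish (2018) reported a phase transition near $d_r$ for message passing with optimal shrinkage. A transition in the proportional limit locates $l$ only to within $o(mn)$. We know of no published guarantee, for local search or any polynomial-time method, with an excess of $O(N)$ Gaussian measurements and unbounded $r$.

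Several of our ingredients have earlier sources.

- Decaying amplitudes are known to help successive decoding in sparse superposition codes (Joseph & Barron, 2014) and in iterative support detection (Wang & Yin, 2010). A detected coordinate is exact, whereas a detected singular subspace stays inexact and depends on the data.
- The exchange of input and output in (2) is a principal pivot transform (Tsatsomeros, 2000).
- Candès & Recht (2013) used the inverse Wishart law on a tangent space to build dual certificates.
- The step $1/(l-\dim T)$ is the degrees-of-freedom correction of message passing and the debiased lasso (Donoho et al., 2009; Bellec & Zhang, 2022).
- Bounding the normal gradient by the least singular value at a second-order point appears in Ha et al. (2020). In our regime their test direction has too much curvature, and we correct it using (2).

## 5. Examples

We report no numerical experiments. Instead we evaluate (4), with $\rho=1$, on four classes of spectra.

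**Arbitrary spectra.** Since $w_j\le r$, it suffices that $l\ge d_r+2CrN$.

**Geometric decay.** Suppose $\sigma_{i+1}\le q\sigma_i$ with $q<1$. Then $w_j+1\le2/(1-q)$, so it suffices that
$$l\ge r(m+n-r)+\frac{2C}{1-q}\,(m+n).$$
This holds for all $m$, $n$ and $r$, including ranks proportional to the dimensions.

**Logarithmically equispaced spectra.** Let $\sigma_i=\kappa^{(r-i)/(r-1)}$ with $\kappa>1$ and $r\ge2$, as in the tests of Kümmerle & Mayrink Verdun (2021). Then $w_j\le1+2r/\ln\kappa$. Since $rN\le2d_r$, it suffices that
$$\frac l{d_r}\ge1+4C\Big(\frac1r+\frac1{\ln\kappa}\Big).$$
This sufficient oversampling factor decreases as the condition number grows.

**Polynomial condition number.** Let $\sigma_i=(r+1-i)^\beta$ with $\beta\ge4C+1$, and let $r\le N/4$. Put $p=r+1-j$. Comparison with integrals gives $w_j\le1+2p/(\beta-1)$. Also $d_r-d_j=(r-j)(N-r-j)\ge(p-1)N/2$. Hence $l\ge d_r+(2C+1)N$ suffices, and here $\kappa=r^\beta$.

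## 6. Conclusion

With Gaussian measurements and a sufficiently spread spectrum, raising the rank gradually leads plain least squares to the true matrix at the degrees-of-freedom limit, up to an additive $O(m+n)$.

The results have three limitations. The constants are large and do not predict experiments of moderate size. Theorem 1 does not cover solvers that stop at saddle points or jump between components of a sublevel set, as conjugate gradients with a Wolfe search may do. Finally, we do not treat matrix completion, where unobserved entries violate (2).

## Appendix A. Proof of Proposition 1

Write $s=s_j$. Let $\Gamma$ be the restriction of $\mathcal A$ to $T_j$. It is an $l\times d_j$ standard Gaussian matrix, almost surely injective, and independent of the restriction of $\mathcal A$ to $T_j^\perp$. Let $R$ be the projector onto the orthogonal complement of its range, which has dimension $s$. When $j=0$, terms involving $\Gamma$ are absent.

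**The pivot transform.** Let $W=W_1+W_2$ with $W_1\in T_j$ and $W_2\in T_j^\perp$. The equation $\Pi_j\mathcal HE+\Pi_j^\perp E=W$ has the unique solution
$$E=W_2+(\Gamma^*\Gamma)^{-1}(sW_1-\Gamma^*\mathcal AW_2).$$
Define $\mathcal BW=\mathcal HE-E$, and put $y_W=\Gamma(\Gamma^*\Gamma)^{-1}W_1$. Then $\mathcal AE=R\mathcal AW_2+sy_W$, and substitution gives
$$\begin{aligned}\langle W',\mathcal BW\rangle={}&\langle W_1',W_1\rangle-s\langle y_{W'},y_W\rangle+\langle y_{W'},\mathcal AW_2\rangle+\langle\mathcal AW_2',y_W\rangle\\&+\tfrac1s\langle R\mathcal AW_2',R\mathcal AW_2\rangle-\langle W_2',W_2\rangle .\end{aligned}$$
In particular, $\mathcal B$ is symmetric.

**A fixed matrix.** The reciprocal of a diagonal entry of $(\Gamma^*\Gamma)^{-1}$ is the squared distance from one column of $\Gamma$ to the span of the others. By rotation invariance, $\|y_W\|_2^2$ therefore has the law of $\|W_1\|_F^2/\chi^2_{s+1}$. The vector $\mathcal AW_2$ is Gaussian and independent of $\Gamma$. With $a_i=\|W_i\|_F$, we obtain
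$$\langle W,\mathcal BW\rangle=a_1^2\Big(1-\frac s{\chi^2_{s+1}}\Big)+2a_1a_2\frac{\zeta}{\chi_{s+1}}+a_2^2\Big(\frac{\chi_s^2}s-1\Big),$$
where $\zeta$ is standard normal.

Except with probability $O(e^{-cs})$, each of the three random coefficients is at most $\delta/4$ in absolute value. In that case $|\langle W,\mathcal BW\rangle|\le\frac\delta2\|W\|_F^2$. By polarization, fixed unit matrices $W,W'$ satisfy $|\langle W',\mathcal BW\rangle|\le\delta/2$ except with probability $O(e^{-cs})$.

**All matrices.** The set of unit Frobenius matrices of rank at most $\nu$ contains a $\frac18$-net of size at most $72^{(N+1)\nu}$ (Candès & Plan, 2011, Lemma 3.1). For large $C_0$, the last bound holds for all pairs from this net except with probability $\frac12e^{-3N}$.

Let $\Lambda$ be the supremum of $|\langle W',\mathcal BW\rangle|$ over the whole set. A matrix $M$ of rank at most $2\nu$ has $|M|_\nu^*\le\sqrt2\|M\|_F$. Hence $\Lambda\le\delta/2+\frac{2\sqrt2}8\Lambda$, so $\Lambda\le\delta$. This gives $|\mathcal BW|_\nu\le\delta|W|_\nu^*$ for all $W$, which is (2).

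**The noise.** Condition on $e$. The law of $(Z_0,\|e_0\|_2)$ depends only on $\|e\|_2$. We may therefore take $e=\|e\|_2\,g/\|g\|_2$, where $g$ is an independent standard Gaussian vector.

For the noise vector $g$ itself, $\|e_0\|_2=\chi_s$. For a fixed unit $W$,
$$\langle W,Z_0\rangle=\langle y_W,g\rangle+\tfrac1s\langle\mathcal AW_2,Rg\rangle=a_1\frac{\zeta}{\chi_{s+1}}+a_2\frac{\zeta'\chi_s}{s},$$
with $\zeta,\zeta'$ standard normal. This is at most $1/2$ except with probability $O(e^{-cs})$. Using the same net, we have $|Z_0|_\nu\le1$, $\chi_s^2\le2s$ and $\|g\|_2^2\ge l/2$, except with probability $\frac12e^{-3N}$. Multiplying by $\|e\|_2/\|g\|_2\le\sqrt2\,\theta$ proves (3). ∎

## Appendix B. Moving the Tangent Space

In Appendices B–D we assume (4) with $C\ge C_0$ sufficiently large, and set
$$\nu_j=\lfloor s_j/(C_0N)\rfloor\quad(0\le j\le r),\qquad\eta=2\theta .$$
The sequence $\nu_j$ is nonincreasing. It satisfies $\nu_j\ge\rho$, $\nu_j\ge s_j/(2C_0N)$, and $\nu_j\ge w_j$ for $j\ge1$.

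By Proposition 1, with probability at least $1-e^{-N}$, the property $\mathrm{PIP}(j,\nu_j,\eta)$ holds for all $0\le j\le r$. We work on this event. The rest of Appendices B–D is deterministic.

**Lemma 1.** *Let $0\le j\le r$ and $\nu=\nu_j$.*

*(a) If $j\le j'\le\min(r,j+2\nu)$, then $s_j\le2s_{j'}$ and $\nu\le2\nu_{j'}$.*

*(b) If $\max(1,j-\nu)\le i\le j$, then $\sum_{0\le a<i/\nu}\sigma_i/\sigma_{i-a\nu}\le3$.*

*(c) If $k\ge j$, then $|\widehat X-\widehat X_k|_\nu^*\le3|\widehat X-\widehat X_k|_\nu$.*

*Proof.* (a) We have $s_{j'}\ge s_j-2\nu N\ge\frac34s_j$. Hence $\nu<\frac43(\nu_{j'}+1)\le2\nu_{j'}+1$.

(b) A term with $a\ge1$ is at most the mean of $\sigma_i/\sigma_p$ over $i-a\nu<p\le i-(a-1)\nu$. The sum is thus at most $1+w_i/\nu$. Part (a), applied to $i\le j$, gives $w_i\le\nu_i\le2\nu$.

(c) The claim is trivial if $k+\nu\ge r$. Otherwise put $i=k+\nu$, and split the SVD of $\widehat X-\widehat X_k$ into consecutive blocks of $\nu$ terms. The first block has Frobenius norm $|\widehat X-\widehat X_k|_\nu\ge\sqrt\nu\,\sigma_i$. Averaging as in (b), the norms of the other blocks sum to at most
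$$\sqrt\nu\sum_{a\ge0}\sigma_{i+a\nu}\le\sqrt\nu\,\sigma_i(1+w_i/\nu)\le2\sqrt\nu\,\sigma_i .\qquad∎$$

**Lemma 2.** *If $\|B\|\le1$, then $|BM|_\nu^*\le(1+\|B\|_*/\nu)\,|M|_\nu$. The same bound holds for multiplication on the right.*

*Proof.* Split the SVD of $B$ into consecutive blocks $B_0,B_1,\dots$ of $\nu$ terms. Each $B_aM$ has rank at most $\nu$ and Frobenius norm at most $\|B_a\|\,|M|_\nu$. For $a\ge1$ we have $\|B_a\|\le\|B_{a-1}\|_*/\nu$. Sum over $a$. ∎

Now fix a *level* $j$, and write $\nu=\nu_j$, $s=s_j$ and $\mathcal H=\mathcal A^*\mathcal A/s$. For a matrix $X$, put
$$E=X-\widehat X,\qquad G=\mathcal A^*(\mathcal AX-b)/s,\qquad h(X)=\|\mathcal AX-b\|_2/\sqrt s .$$
For $K\ge1$, call $X$ *$K$-close* if $\operatorname{rank}X\le j+\nu$ and either $j=0$ or $|E|_\nu\le K\sqrt\nu\,\sigma_j$.

**Lemma 3.** *Let $X$ be $K$-close, with rank $k$, and let $L=16K$. Then:*

*(a) $|(\Pi_X-\Pi_j)M|_\nu^*\le L|M|_\nu$ for all $M$, and $k\ge j-3K\nu$.*

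*(b) $|\Pi_X^\perp E|_\nu^*=|\Pi_X^\perp\widehat X|_\nu^*\le L|E|_\nu$.*

*(c) If $k\ge\max(j,1)$, then $\sum_{0\le a<k/\nu}\sigma_k(X)/\sigma_{k-a\nu}(X)\le L$.*

*Proof.* Let $P,Q$ be the column and row projectors of $X$, and let $P_i,Q_i$ be those of $\widehat X_i$.

(a) Split $\{1,\dots,j\}$ into blocks of at most $\nu$ consecutive indices, where block $a$ ends at $j-a\nu$. Let $\widehat U_a,\widehat\Sigma_a,\widehat V_a$ be the corresponding parts of the SVD of $\widehat X$. Since $(I-P)X=0$,
$$(I-P)\widehat U_a=-(I-P)E\,\widehat V_a\widehat\Sigma_a^{-1}.$$
This matrix has nuclear norm at most $\sqrt\nu\,|E|_\nu/\sigma_{j-a\nu}$. By Lemma 1(b),
$$\|(I-P)P_j\|_*\le3K\nu.\tag{5}$$
For $j=0$ this bound is trivial.

Let $J$ be the $k\times j$ matrix of inner products between orthonormal bases of the ranges of $P$ and $P_j$. The matrices $JJ^{\mathsf T}$ and $J^{\mathsf T}J$ have the same nonzero eigenvalues, so
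$$\|(I-P_j)P\|_*-\|(I-P)P_j\|_*=\operatorname{tr}\sqrt{I-JJ^{\mathsf T}}-\operatorname{tr}\sqrt{I-J^{\mathsf T}J}=k-j.$$
With (5), this gives $k\ge j-3K\nu$. Since $P-P_j=P(I-P_j)-(I-P)P_j$ and $k-j\le\nu$, it also gives $\|P-P_j\|_*\le(6K+1)\nu$. The same bound holds for $Q-Q_j$, and both differences have operator norm at most one. Now apply Lemma 2 to
$$(\Pi_X-\Pi_j)M=(P-P_j)M(I-Q)+(I-P_j)M(Q-Q_j).$$
The resulting factor is $12K+4\le L$.

(b) Put $i=j+\nu$. Since $\widehat X_i=P_i\widehat X$ and $X(I-Q)=0$,
$$\Pi_X^\perp\widehat X=-(I-P)P_i\,E\,(I-Q)+\Pi_X^\perp(\widehat X-\widehat X_i).$$
By (5), $\|(I-P)P_i\|_*\le(3K+1)\nu$. By Lemma 2, the first term has dual norm at most $(3K+2)|E|_\nu$. By Lemma 1(c) and Mirsky's theorem, the second has dual norm at most $3|E|_\nu$.

(c) If $k\le\nu$, the sum has one term. Otherwise $i=k-\nu$ satisfies $\max(1,j-\nu)\le i\le j$, and $\sigma_\nu(E)\le K\sigma_j\le K\sigma_i$. For $1\le p\le k-2\nu$, Weyl's inequality gives
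$$\frac{\sigma_k(X)}{\sigma_p(X)}\le\frac{\sigma_k(X)+K\sigma_i}{\sigma_p(X)+K\sigma_i}\le\frac{(2K+1)\sigma_i}{\sigma_{p+\nu}} .$$
Bound the terms $a=0,1$ by one, and apply Lemma 1(b) to the others. The sum is at most $2+3(2K+1)\le L$. ∎

From now on $K\le2000$, so that $\delta L\le1/50$.

**Lemma 4.** *Let $X$ be $K$-close. For every matrix $D$, and every matrix $X'$ with error $E'$ and scaled gradient $G'$,*
$$|\mathcal HD-D|_\nu\le2\delta\,|\Pi_X\mathcal HD+\Pi_X^\perp D|_\nu^*,\tag{6}$$
$$|G'-E'|_\nu\le2\delta\,|\Pi_XG'+\Pi_X^\perp E'|_\nu^*+2\eta.\tag{7}$$
*Moreover, $\Pi_X\mathcal H$ is invertible on $T_X$.*

*Proof.* Let $\Delta=G'-E'$. We have $\mathcal H(E'-E_0)=G'+\mathcal A^*(e_0)/s$, with $E_0\in T_j$ and $\mathcal A^*(e_0)\perp T_j$. Applying (2) to $E'-E_0$ therefore gives
$$|\Delta+Z_0|_\nu\le\delta\,|E'+\Pi_j\Delta|_\nu^*\le\delta\,|E'+\Pi_X\Delta|_\nu^*+\delta L|\Delta|_\nu,$$
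where the second step is Lemma 3(a). Use (3) and absorb the last term to get (7). The same argument with $\Delta=\mathcal HD-D$ and no noise term gives (6).

If $D\in T_X$ and $\Pi_X\mathcal HD=0$, then (6) gives $\mathcal HD=D$. Hence $D=\Pi_X\mathcal HD=0$. ∎

## Appendix C. Proof of Theorem 1

**Lemma 5 (the residual controls the error).** *If $X$ is $2000$-close, then $|E|_\nu\le3h(X)+5\eta$.*

*Proof.* By (2), the map $F\mapsto\Pi_j\mathcal HF+\Pi_j^\perp F$ is injective, and hence bijective. Let $Z$ have rank at most $\nu$ and $\|Z\|_F=1$. Let $F$ be its preimage, and put $\Delta=\mathcal HF-F$. Then
$$|\Delta|_\nu\le\delta,\qquad F=Z-\Pi_j\Delta,\qquad\mathcal HF=Z+\Pi_j^\perp\Delta .$$
For every $M$ we have $|\Pi_j^\perp M|_\nu\le|M|_\nu$ and $|\Pi_jM|_\nu\le2|M|_\nu$. Therefore $\langle F,\mathcal HF\rangle\le1+3\delta\le4$.

Since $\mathcal A(E-E_0)=\mathcal AX-b+e_0$, the Cauchy–Schwarz inequality gives
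$$\langle Z,E-E_0\rangle=\langle\mathcal HF,E-E_0\rangle-\langle\Delta,\Pi_j^\perp E\rangle\le2\big(h(X)+\eta\big)+\delta\,|\Pi_j^\perp E|_\nu^* .$$
By Lemma 3(a,b), $|\Pi_j^\perp E|_\nu^*\le2L|E|_\nu$. Also $|E_0|_\nu=|\Pi_jZ_0|_\nu\le2\eta$. Maximizing over $Z$ gives $|E|_\nu\le2h(X)+4\eta+0.04|E|_\nu$, which implies the claim. ∎

**Lemma 6 (close local minimizers are accurate).** *Let $j<k\le j+\nu$. If $j\ge1$, assume $\eta\le\sqrt\nu\,\sigma_j$. Let $X$ be a $2000$-close local minimizer of $f$ on $\mathcal M_{\le k}$, and put $\epsilon=|\widehat X-\widehat X_k|_\nu+\eta$. Then*
$$|E|_\nu\le7\epsilon,\qquad h(X)\le140\epsilon .$$

*Proof.* Put $\tau=|\widehat X-\widehat X_k|_\nu$ and $\omega=|G-E|_\nu$. First-order optimality gives $\Pi_XG=0$. By (7) and Lemma 3(b),
$$\omega\le2\delta L|E|_\nu+2\eta\le0.04|E|_\nu+2\eta.\tag{8}$$

*Step 1: $\|G\|\le2\sigma_k(X)$.* If $\operatorname{rank}X<k$, every rank-one perturbation is feasible, so $G=0$. We may thus assume $\operatorname{rank}X=k$ and $G\ne0$.

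Choose unit vectors $u,v$, orthogonal to the column and row spaces of $X$, with $u^{\mathsf T}Gv=-\|G\|$. Set $Z=uv_k^{\mathsf T}+u_kv^{\mathsf T}\in T_X$. Then $\|Z\|_F^2=2$ and $|Z|_\nu^*\le2$.

By Lemma 4, there is $D\in T_X$ with $\Pi_X\mathcal HD=Z$. With $\Delta=\mathcal HD-D$, inequality (6) gives
$$|\Delta|_\nu\le4\delta,\qquad D=Z-\Pi_X\Delta,\qquad\langle D,\mathcal HD\rangle=\langle D,Z\rangle\le2+8\delta .$$
Second-order optimality along the curve (1) gives
$$0\le\tfrac12\langle D,\mathcal HD\rangle+\sum_{i\le k}\frac{y_i^{\mathsf T}Gz_i}{\sigma_i(X)},$$
where now $y_i=\mathbf 1_{i=k}\,u-(I-P)\Delta v_i$ and $z_i=\mathbf 1_{i=k}\,v-(I-Q)\Delta^{\mathsf T}u_i$.

Over any $\nu$ indices, $\sum_i\|\Delta v_i\|_2\|\Delta^{\mathsf T}u_i\|_2\le|\Delta|_\nu^2\le16\delta^2$. Group the indices into blocks ending at $k-a\nu$ and use Lemma 3(c). We obtain
$$0\le1+4\delta-\frac{\|G\|}{\sigma_k(X)}\big(1-8\delta-16\delta^2L\big),$$
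which proves the claim.

*Step 2: the error.* Let $Y=X-G$, so that $|Y-\widehat X|_\nu=\omega$. Since $G$ is normal to $X$, the nonzero singular values of $Y$ are those of $X$ together with those of $G$. By Step 1, for every $i\ge1$,
$$\sigma_{k+i}(Y)\ge\min\{\sigma_k(X),\sigma_i(G)\}\ge\sigma_i(G)/2 .$$
Mirsky's theorem gives $|G|_\nu\le2|Y-\widehat X_k|_\nu\le2(\tau+\omega)$. Thus $|E|_\nu\le2\tau+3\omega$. With (8), this yields $|E|_\nu\le7\epsilon$, and then $|G|_\nu\le|E|_\nu+\omega\le10\epsilon$.

*Step 3: the residual.* If $j\ge1$, then $\epsilon\le2\sqrt\nu\,\sigma_j$. So $X$ is in fact $14$-close, and Lemma 3 applies with $L=224$. This is also true if $j=0$.

Use the identities $\mathcal AX-b=\mathcal A(E-E_0)-e_0$, $\Pi_XG=0$ and $E_0=\Pi_jZ_0$. They give
$$\begin{aligned}h(X)^2&=\langle G,\Pi_X^\perp E\rangle-\langle(\Pi_j-\Pi_X)G,Z_0\rangle-\tfrac1s\langle\mathcal AX-b,e_0\rangle\\&\le224\,|G|_\nu\big(|E|_\nu+\eta\big)+\eta\,h(X)\\&\le17920\,\epsilon^2+\epsilon\,h(X).\end{aligned}$$
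Hence $h(X)\le140\epsilon$. ∎

**Proof of Theorem 1.** For large $C$, the hypothesis on $\sigma_r$ gives $\eta\le\sqrt{\nu_r}\,\sigma_r\le\sqrt{\nu_j}\,\sigma_j$ for $1\le j\le r$.

At stage $t$ we use the level $j=(t-1)\rho<r$. Then $j<t\rho\le j+\nu_j$. Put $\epsilon_t=|\widehat X-\widehat X_{t\rho}|_{\nu_j}+\eta$. We show by induction that every point of $S_t$ is $2000$-close, and that
$$|X^t-\widehat X|_{\nu_j}\le7\epsilon_t,\qquad\|\mathcal AX^t-b\|_2\le140\sqrt{s_j}\,\epsilon_t .\tag{9}$$
By Lemma 6, the first assertion implies (9). For $t=1$ it holds by definition, because $j=0$.

Let $t\ge2$ and $\nu=\nu_j$. Lemma 1(a) gives $\nu_{j-\rho}\le2\nu$ and $s_{j-\rho}\le2s_j$. Hence $\epsilon_{t-1}\le(\sqrt2+1)\sqrt\nu\,\sigma_j$. At the new level, (9) for stage $t-1$ gives
$$|X^{t-1}-\widehat X|_\nu\le18\sqrt\nu\,\sigma_j,\qquad h(X^{t-1})\le500\sqrt\nu\,\sigma_j .$$
By Lemma 5, every $2000$-close point $X\in S_t$ satisfies $|X-\widehat X|_\nu\le1505\sqrt\nu\,\sigma_j$. So the continuous function $|X-\widehat X|_\nu$ never equals $2000\sqrt\nu\,\sigma_j$ on the connected set $S_t$. It is below that value at $X^{t-1}$, and hence on all of $S_t$. This completes the induction.

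(a) The set $S_t$ is closed, and it is bounded by Lemma 5. The sublevel set is semialgebraic, so it has finitely many components. A minimizer of $f$ on $S_t$ is therefore a local minimizer on $\mathcal M_{\le t\rho}$.

(b) The operator-norm bound follows from (9), since $\eta=2\theta$. The matrix $X^t-\widehat X_k$ has rank at most $2k+\nu_j$, and $|X^t-\widehat X_k|_{\nu_j}\le8\epsilon_t$. Thus
$$\|X^t-\widehat X_k\|_F^2\le128\,(1+k/\nu_j)\,\epsilon_t^2 .$$
Moreover $k/\nu_j\le2C_0kN/s_k\le4C_0d_k/s_k$, and $1+d_k/s_k=l/s_k$. Adding $\|\widehat X-\widehat X_k\|_F$ gives the Frobenius bound.

(c) Let $e=0$. If $f(X^t)=0$, Lemma 5 gives $X^t=\widehat X$, which is impossible when $t\rho<r$. At $t=\lceil r/\rho\rceil$ we have $\epsilon_t=0$, so $X^t=\widehat X$. ∎

## Appendix D. Proof of Theorem 2

Let $j_t$ be the number of singular values of $\widehat X$ above $\lambda_t/2$. With $j=j_t$ and $\nu=\nu_j$, we prove by induction that
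$$\operatorname{rank}X^t\le j+\nu,\qquad|X^t-\widehat X|_\nu\le\tfrac54\sqrt\nu\,\lambda_t .\tag{10}$$
This holds for $t=0$ because $\lambda_0\ge\sigma_1$.

Assume (10), and suppose $\lambda_{t+1}\ge C\theta\sqrt{N/s_r}$. Then $X=X^t$ is $3$-close at level $j$, so $L=48$. By Lemma 4, the minimizer $X'$ in Step 1 is unique.

By Lemma 3(a), the rank of $X$ differs from $j$ by at most $9\nu$. Hence $|\dim T_X-d_j|\le9\nu N\le9s_j/C_0$. The number $\gamma=s_j/(l-\dim T_X)$ therefore satisfies $|\gamma-1|\le\delta$.

Let $E'$ and $G'$ be the error and scaled gradient of $X'$, and put $\Delta=G'-E'$. We have $\Pi_XG'=0$ and $\Pi_X^\perp E'=-\Pi_X^\perp\widehat X$. By (7) and Lemma 3(b),
$$|\Delta|_\nu\le2\delta L|E|_\nu+2\eta,\qquad|G'|_\nu=|\Pi_X^\perp(\Delta+E')|_\nu\le|\Delta|_\nu+L|E|_\nu .$$
Since $Y-\widehat X=E'-\gamma G'=-\Delta+(1-\gamma)G'$, it follows that
$$|Y-\widehat X|_\nu\le4\delta L|E|_\nu+3\eta\le240\,\delta\sqrt\nu\,\lambda_t+3\eta .$$

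Put $j'=j_{t+1}$, $\nu'=\nu_{j'}$ and $\lambda'=\lambda_{t+1}$. If $j'>j$, each index in $(j,j']$ contributes at least $1/2$ to $w_{j'}\le\nu$. So $j'-j\le2\nu$ in all cases, and Lemma 1(a) gives $\nu'\le\nu\le2\nu'$. For large $C$ we also have $\eta\le\sqrt{\nu'}\lambda'/15$. Therefore
$$|Y-\widehat X|_{\nu'}\le\tfrac14\sqrt{\nu'}\,\lambda' .$$
Weyl's inequality gives $\sigma_{j'+\nu'}(Y)\le\sigma_{j'+1}+\lambda'/4<\lambda'$, so $\operatorname{rank}X^{t+1}\le j'+\nu'$. Also $|X^{t+1}-Y|_{\nu'}\le\sqrt{\nu'}\lambda'$. This proves (10) for $t+1$.

Finally, $X^t-\widehat X$ has rank at most $2r+\nu$. Since $r\le2l/N$ and $\nu\le l/N$, (10) gives
$$\|X^t-\widehat X\|_F^2\le4(r+\nu)\lambda_t^2\le12\,(l/N)\,\lambda_t^2 .\qquad∎$$

## Appendix E. Proof of Theorem 3

By transposing, assume $n\ge m$. Let $T=T_{X_\circ}$ and $s=s_r$, and let $\Gamma$ be the restriction of $\mathcal A$ to $T$.

**Reduction to a linear model.** Draw $D$ from $\mathcal N(0,\tau^2I)$ on $T$. Set $\widehat X=aX(1/a)$, where $X(\cdot)$ is the curve of Section 2.1 through $X_\circ$ in direction $D$. Almost surely $\widehat X$ has rank $r$. By (1), $\widehat X-aX_\circ-D\to0$ as $a\to\infty$.

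The noise is Gaussian. By dominated convergence, the joint law of $(D,\mathcal A,b)$ is therefore within total variation distance $o(1)$ of its law in the linear model $b=\mathcal A(aX_\circ+D)+e$.

**The linear model.** Given $(\mathcal A,b)$, the matrix $D$ is Gaussian with covariance $\vartheta^2(\Gamma^*\Gamma+\vartheta^2\tau^{-2}I)^{-1}$. Let $\Xi_\tau$ be conditionally centered Gaussian with this covariance. A translation cannot increase the centered Gaussian measure of a symmetric convex set (Anderson, 1955). Hence, for every estimator and every $x>0$,
$$\Pr\big(|\widetilde X-aX_\circ-D|_\nu>2x\big)\ge\Pr\big(|\Xi_\tau|_\nu>2x\big).$$

As $\tau\to\infty$, $\Xi_\tau$ converges in law to a conditionally centered Gaussian $\Xi$ with covariance $\vartheta^2(\Gamma^*\Gamma)^{-1}$. As in Appendix A, for fixed $W\in T$ the variable $\langle W,\Xi\rangle$ has the law of $\vartheta\|W\|_F\,\zeta/\chi_{s+1}$, with $\zeta$ independent of $\chi_{s+1}$. One-dimensional marginals determine a law. So $\Xi$ has the law of $\vartheta Z/\chi_{s+1}$, where $Z$ is an independent standard Gaussian element of $T$.

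Let $U_\nu$ hold the first $\nu$ left singular vectors of $X_\circ$. The space $T$ contains all matrices $U_\nu B$, so $|Z|_\nu\ge\|U_\nu^{\mathsf T}Z\|_F$, and the latter has law $\chi_{\nu n}$. For $x=c\,\vartheta\sqrt{\nu N/(s+1)}$ with $c$ small, it follows that $\Pr(|\Xi|_\nu>2x)\ge0.8$.

**Conclusion.** Choose first $\tau$ and then $a$ sufficiently large. These choices do not depend on the estimator. In the original model, with probability greater than $1/2$, both $|\widetilde X-\widehat X|_\nu\ge x$ and $\|\widehat X/a-X_\circ\|\le\alpha$ hold. Some value of $D$ therefore gives the required $\widehat X$. ∎

## References

Amelunxen, D., Lotz, M., McCoy, M. B., and Tropp, J. A. Living on the edge: Phase transitions in convex programs with random data. *Inf. Inference*, 3(3), 2014.

Anderson, T. W. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6, 1955.

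Argyriou, A., Foygel, R., and Srebro, N. Sparse prediction with the $k$-support norm. In *NIPS*, 2012.

Bauch, J., Nadler, B., and Zilber, P. Rank $2r$ iterative least squares: Efficient recovery of ill-conditioned low rank matrices from few entries. *SIAM J. Math. Data Sci.*, 3(1), 2021.

Bellec, P. C. and Zhang, C.-H. De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli*, 28(2), 2022.

Bhojanapalli, S., Neyshabur, B., and Srebro, N. Global optimality of local search for low rank matrix recovery. In *NIPS*, 2016.

Cai, J.-F., Lu, X., and You, J. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

Candès, E. J. and Plan, Y. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 57(4), 2011.

Candès, E. J. and Recht, B. Simple bounds for recovering low-complexity models. *Math. Program.*, 141, 2013.

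Donoho, D. L., Maleki, A., and Montanari, A. Message-passing algorithms for compressed sensing. *PNAS*, 106(45), 2009.

Donoho, D. L., Gavish, M., and Montanari, A. The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. *PNAS*, 110(21), 2013.

Ha, W., Liu, H., and Barber, R. F. An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM J. Optim.*, 30(4), 2020.

Hardt, M. and Wootters, M. Fast matrix completion without the condition number. In *COLT*, 2014.

Hariri, E. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139, 2026.

Jain, P. and Netrapalli, P. Fast exact matrix completion with finite samples. In *COLT*, 2015.

Joseph, A. and Barron, A. R. Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$. *IEEE Trans. Inf. Theory*, 60(2), 2014.

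Kümmerle, C. and Mayrink Verdun, C. A scalable second order method for ill-conditioned matrix completion from few samples. In *ICML*, 2021.

Li, Z. and Huang, M. Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity. arXiv:2604.00060, 2026.

McRae, A. D. and Zhang, R. Y. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

Romanov, E. and Gavish, M. Near-optimal matrix recovery from random linear measurements. *PNAS*, 115(28), 2018.

Stöger, D. and Zhu, Y. Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity. In *COLT*, 2025.

Tan, M., Tsang, I. W., Wang, L., Vandereycken, B., and Pan, S. J. Riemannian pursuit for big matrix recovery. In *ICML*, 2014.

Tsatsomeros, M. J. Principal pivot transforms: Properties and applications. *Linear Algebra Appl.*, 307, 2000.

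Vandereycken, B. Low-rank matrix completion by Riemannian optimization. *SIAM J. Optim.*, 23(2), 2013.

Wang, Y. and Yin, W. Sparse signal reconstruction via iterative support detection. *SIAM J. Imaging Sci.*, 3(3), 2010.

Zhang, R. Y. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.
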